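\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\Lone}{\mathscr{L}^{1}}
\newcommand{\Linf}{\mathscr{L}^{\infty}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Boltzmann mean-field game of knowledge growth:\\ a short proof of local existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Burger, Kanzler and Wolfram that the Lucas--Moll model of knowledge growth has a unique solution on small time intervals. The learning kernel is bounded and non-negative. The utility is continuous, non-negative, concave and strictly increasing, with finite mean under the initial density. The learning rate is continuous, increasing and strictly concave, and vanishes at zero.

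Earlier proofs rest on Lipschitz estimates for the optimal control. We replace them by one comparison: a small relative change of the agent density affects the benefit from search no more than a small dilation of time does. No derivative of the kernel, the utility or the learning rate is needed. The resulting time horizon is explicit and depends only on the discount rate and on upper bounds for the kernel and the learning rate.
\end{abstract}

\section{Introduction}

This paper concerns a Boltzmann mean-field game (BMFG) proposed by Lucas and Moll \cite{LM}, in which agents divide their time between producing and searching for someone who knows more. The distribution of knowledge evolves forward in time by a Boltzmann type equation. The division of time is determined by a Hamilton-Jacobi-Bellman equation, which runs backward.

Local existence and uniqueness for the coupled system was first treated by Burger, Lorz and Wolfram \cite[Theorem 3.12]{BLW}, for a constant kernel and linear utility. Burger, Kanzler and Wolfram \cite[Theorem 15]{BKW} extended the statement to bounded kernels and non-negative concave utilities. Their theorem is our subject, and we know of no later proof of it. Other work addresses balanced growth paths \cite{BLW2}, and travelling waves and long time behaviour in the presence of diffusion \cite{PRV,PR,BNRR}.

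\subsection{The Boltzmann mean-field game}

Let $f(z,t)$ be the density of agents with knowledge $z\in\R_+=(0,\infty)$, and let $V(z,t)$ be their value function. An agent at level $z$ who devotes a fraction $s$ of the time to search receives the utility $U((1-s)z)$ and meets others at rate $\alpha(s)$. A meeting with an agent at level $y>z$ is weighted by the kernel $k(y,z)$, so the \emph{benefit from search} is
\begin{equation}\label{e:B}
B(V,f)(z)=\int_z^\infty \big(V(y)-V(z)\big)\,k(y,z)\,f(y)\md y .
\end{equation}
For a discount rate $r\ge0$ and a horizon $T>0$ the system reads
\begin{subequations}\label{bmfg}
\begin{align}
\pa_t f(z,t)&=f(z,t)\int_0^z\alpha(S(y,t))k(z,y)f(y,t)\md y\notag\\
&\qquad-\alpha(S(z,t))f(z,t)\int_z^\infty k(y,z)f(y,t)\md y,\label{bmfgf}\\
\pa_tV(z,t)-rV(z,t)&=-\max_{s\in[0,1]}\big[U((1-s)z)+\alpha(s)B(V,f)(z,t)\big],\label{bmfgV}\\
S(z,t)&=\argmax_{s\in[0,1]}\big[U((1-s)z)+\alpha(s)B(V,f)(z,t)\big],\label{bmfgS}\\
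f(z,0)&=f_I(z),\qquad V(z,T)=0.
\end{align}
\end{subequations}

\subsection{Our contribution}

Under Assumptions \ref{a:k}--\ref{a:f} below we prove that \eqref{bmfg} has exactly one solution whenever
\begin{equation}\label{e:T}
(\bar\alpha\bar k+r)\,T\le\tfrac1{20},
\end{equation}
where $\bar\alpha=\alpha(1)$ and $\bar k$ is an upper bound for $k$ (Theorem \ref{t:main}). This contains \cite[Theorem 15]{BKW}. As in that theorem, long horizons and the logarithmic utility are not covered.

The proof in \cite{BKW} first develops a solution theory for each equation, with a moment estimate for $f$ and sign and growth estimates for $V$. It then closes a contraction by means of Lipschitz bounds for $S$, $\alpha(S)$ and $\alpha(S)B$ as functions of $B$. These bounds come from differentiating the optimality condition, for fixed $z$ and under an additional hypothesis \cite[Lemma 6]{BKW}. They are not available uniformly in $z$, see Remark \ref{r:lip}. We keep the fixed-point approach of \cite{BLW,BKW} and simplify it in three ways.
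\begin{itemize}
\item The unknown is the \emph{ratio} $f/f_I$ in the supremum norm. Positivity and the moment bound are then automatic, and the Boltzmann equation need not be solved separately.
\item The only quantitative fact used about the maximisation is the \emph{envelope inequality} \eqref{e:env}. The maximiser is never computed or differentiated.
\item The two equations are linked by a \emph{comparison under time dilation} (Lemma \ref{l:comp}). It yields a Lipschitz bound for the optimal rate after integration in time, and the Boltzmann equation needs no more.
\end{itemize}

Comparing a solution with a time-dilated copy is a classical device for homogeneous evolution equations, see B\'enilan and Crandall \cite{BC}. The idea that bounded variation in time can replace Lipschitz continuity in a Picard iteration appears in Bressan's work on discontinuous differential equations \cite{Br}. We use no result from these papers. The only general tools we need are Banach's fixed-point theorem and the Picard--Lindel\"of theorem.

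Section \ref{s:boltzmann} rewrites the Boltzmann equation, Section \ref{s:hjb} proves the comparison, and Section \ref{s:coupled} combines the two.

\subsection{Notation and assumptions}

\begin{assumption}[Learning kernel]\label{a:k}
The kernel $k$ is measurable and $0\le k(z,y)\le\bar k$ for $y<z$.
\end{assumption}

\begin{assumption}[Utility]\label{a:U}
The function $U:[0,\infty)\to[0,\infty)$ is continuous, concave and strictly increasing.
\end{assumption}

\begin{assumption}[Learning rate]\label{a:alpha}
The function $\alpha:[0,1]\to[0,\infty)$ is continuous, increasing and strictly concave, with $\alpha(0)=0$.
\end{assumption}

\begin{assumption}[Initial density]\label{a:f}
The function $f_I$ is a probability density on $\R_+$ and $\int_0^\infty Uf_I\md z<\infty$.
\end{assumption}

These conditions hold in the setting of \cite[Theorem 15]{BKW}, where $k$, $U$ and $\alpha$ are in addition differentiable, $k$ is monotone and $\alpha'(0)=\infty$. They admit the linear and isoelastic utilities and the polynomial and exponential kernels studied there.

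We put $M=\bar\alpha\bar k$ and $w=1+U$, and write $x^\pm=\max\{\pm x,0\}$. The Banach spaces $\Lone$ and $\Linf$ are defined by the norms
\[
\|f\|_{\Lone}=\int_0^\infty w|f|\md z,\qquad \|V\|_{\Linf}=\esssup_{z>0}\frac{|V(z)|}{w(z)}.
\]
An unlabelled norm is that of $L^\infty(\R_+\times(0,T))$, and pointwise relations are meant almost everywhere. A \emph{solution} of \eqref{bmfg} is a pair $(f,V)\in C\big((0,T);\Lone\times\Linf\big)$ with $f\ge0$ that satisfies the equations in time-integrated form, with $f(t)\to f_I$ in $L^1$ as $t\to0$ and $V(t)\to0$ in $\Linf$ as $t\to T$.

\section{Analysis of the game}

Assumptions \ref{a:k}--\ref{a:f} and condition \eqref{e:T} are in force throughout this section. We look for the density in the form $f=gf_I$, with $g$ in the set
\[
X=\Big\{g:[0,T]\to L^\infty(\R_+)\ :\ g(0)=1,\quad \|g(t)-g(t')\|_{L^\infty}\le2M|t-t'|\ \text{ for all }t,t'\Big\}.
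\]
This set is non-empty and complete for the norm $\|\cdot\|$. Every $g\in X$ satisfies
\begin{equation}\label{e:g}
|g-1|\le2MT\le\tfrac1{10}.
\end{equation}
In particular $gf_I$ is non-negative and belongs to $C([0,T];\Lone)$.

\subsection{The Boltzmann equation}\label{s:boltzmann}

By a \emph{rate} we mean a measurable function $a:\R_+\times(0,T)\to[0,\bar\alpha]$. With $a$ in place of $\alpha(S)$, equation \eqref{bmfgf} becomes
\begin{equation}\label{e:BoE}
\pa_tf(z,t)=f(z,t)\int_0^\infty K_a(z,y,t)f(y,t)\md y,\qquad
K_a(z,y,t)=\begin{cases}a(y,t)k(z,y),&y<z,\\-a(z,t)k(y,z),&y>z.\end{cases}
\end{equation}
The function $K_a$ is antisymmetric in $(z,y)$, and $|K_a|\le M$. For $g\in X$ we define
\[
\Psi(g,a)(z,t)=1+\int_0^t\int_0^\infty K_a(z,y,t')\,g(z,t')\,g(y,t')\,f_I(y)\md y\md t'.
\]

\begin{lemma}\label{l:boltzmann}
Let $a,\tilde a$ be rates.
\begin{enumerate}[label=(\roman*)]
\item If $g,\tilde g\in X$, then $\Psi(g,a)\in X$ and
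\[
\|\Psi(g,a)-\Psi(\tilde g,\tilde a)\|\le3MT\|g-\tilde g\|+2\bar k\,\esssup_{z>0}\int_0^T|a-\tilde a|(z,t)\md t .
\]
\item A non-negative $f\in C([0,T);L^1)$ solves \eqref{e:BoE} with $f(0)=f_I$ if and only if $f=gf_I$ for some $g\in X$ with $g=\Psi(g,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{e:g} we have $0\le g(z)g(y)\le2$ and $|g(z)g(y)-\tilde g(z)\tilde g(y)|\le3\|g-\tilde g\|$ at each time. Since $f_I$ has mass one, (i) follows.

In (ii), multiplying $g=\Psi(g,a)$ by $f_I$ gives \eqref{e:BoE}. Conversely, let $f\ge0$ solve \eqref{e:BoE}. Its mass stays equal to one by antisymmetry of $K_a$, so $c=\int_0^\infty K_af\md y$ satisfies $|c|\le M$. From $\pa_tf=cf$ we get $f=gf_I$ with $g=\exp\int_0^tc\md t'$. As $|\pa_tg|\le Me^{MT}\le2M$, we have $g\in X$. Integrating $\pa_tg=cg$ gives $g=\Psi(g,a)$.
\end{proof}

\subsection{The Hamilton-Jacobi-Bellman equation}\label{s:hjb}

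\paragraph{The maximisation:}
For $z>0$ and $\beta\in\R$ let
\[
H(z,\beta)=\max_{s\in[0,1]}\big[U((1-s)z)+\alpha(s)\beta\big].
\]
The bracket is strictly concave in $s$ if $\beta>0$, and strictly decreasing if $\beta\le0$. Hence the maximiser is unique, and by compactness of $[0,1]$ it depends continuously on $(z,\beta)$. Let $A(z,\beta)\in[0,\bar\alpha]$ be the value of $\alpha$ at the maximiser. Using the maximiser for $\beta$ as a competitor for $\beta'$, and conversely, we obtain
\begin{equation}\label{e:env}
A(z,\beta)(\beta'-\beta)\le H(z,\beta')-H(z,\beta)\le A(z,\beta')(\beta'-\beta).
\end{equation}
Thus \emph{$A(z,\cdot)$ is non-decreasing}. Together with the choice $s=0$, this also gives
\begin{equation}\label{e:H}
H(z,\beta')-H(z,\beta)\le\bar\alpha(\beta'-\beta)^+,\qquad U(z)=H(z,0)\le H(z,\beta)\le U(z)+\bar\alpha\beta^+ .
\end{equation}

\paragraph{Solvability for a given density:}
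From here on $\tau=T-t$ denotes the remaining time.

\begin{lemma}\label{l:hjb}
Let $g\in X$ and $f=gf_I$. Then \eqref{bmfgV} with $V(T)=0$ has a unique solution $V_g\in C((0,T];\Linf)$, and it extends continuously to $t=0$. The function $b_g(z,\tau)=B(V_g,f)(z,T-\tau)$ is bounded, and
\begin{equation}\label{e:duhamel}
V_g(z,T-\tau)=\int_0^\tau e^{-r(\tau-\sigma)}H\big(z,b_g(z,\sigma)\big)\md\sigma\ \ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $w$ is increasing, $|V(y)-V(z)|\le2w(y)\|V\|_{\Linf}$ for $y>z$. The bilinear map $B$ therefore satisfies
\[
\|B(V,f)\|_{L^\infty}\le2\bar k\,\|V\|_{\Linf}\|f\|_{\Lone}.
\]
By \eqref{e:H}, the map $V\mapsto rV-H(\cdot,B(V,f(t)))$ sends $\Linf$ into itself, is continuous in $t\in[0,T]$, and is globally Lipschitz in $V$, uniformly in $t$. So \eqref{bmfgV} is an ordinary differential equation in $\Linf$, to which the Picard--Lindel\"of theorem applies on all of $[0,T]$. Variation of constants gives \eqref{e:duhamel}.
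\end{proof}

\paragraph{Comparison under time dilation:}
For small $\tau$ the benefit from search is roughly proportional to $\tau g$. A relative change of $g$ should therefore be outweighed by a slightly larger relative change of $\tau$. The next lemma makes this exact.

\begin{lemma}\label{l:comp}
Let $0<\lambda<1$ and $g,\tilde g\in X$ with $\|g-\tilde g\|\le(1-\lambda)/4$. Then
\[
b_g(z,\lambda\tau)\le b_{\tilde g}(z,\tau)\qquad\text{for a.e.\ }(z,\tau)\in\R_+\times(0,T).
\]
\end{lemma}

\begin{proof}
Put $\Delta(z,\tau)=b_{\tilde g}(z,\tau)-b_g(z,\lambda\tau)$ and $n=\|\Delta^-\|$, which is finite by Lemma \ref{l:hjb}. We show that $n\le n/10$.

\emph{Step 1: an identity for $\Delta$.} Let $\mu_{z,\tau}$ be the measure $k(y,z)f_I(y)\md y\md\sigma$ on $(z,\infty)\times(0,\tau)$. Its mass is at most $\bar kT$. We write $[\varphi]=\varphi(y,\sigma)-\varphi(z,\sigma)$ and set, for $\theta\in[0,1]$,
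\begin{align*}
G(y,\sigma)&=H\big(y,b_g(y,\lambda\sigma)\big),&\rho_\theta&=e^{-r\theta(\tau-\sigma)}g(y,T-\theta\tau),\\
\tilde G(y,\sigma)&=H\big(y,b_{\tilde g}(y,\sigma)\big),&\tilde\rho&=e^{-r(\tau-\sigma)}\tilde g(y,T-\tau).
\end{align*}
Insert \eqref{e:duhamel} into \eqref{e:B}, and in the case of $g$ replace $\sigma$ by $\lambda\sigma$. This gives
\begin{equation}\label{e:b}
b_{\tilde g}(z,\tau)=\int\tilde\rho\,[\tilde G]\md\mu_{z,\tau},\qquad b_g(z,\lambda\tau)=\int\lambda\rho_\lambda\,[G]\md\mu_{z,\tau}.
\end{equation}
Subtracting, we find
\begin{equation}\label{e:Delta}
\Delta(z,\tau)=\int\Big(\tilde\rho\,[\tilde G-G]+\omega\,(1-\lambda)[G]\Big)\md\mu_{z,\tau},\qquad
\omega=\rho_\lambda+\frac{\rho_1-\rho_\lambda}{1-\lambda}+\frac{\tilde\rho-\rho_1}{1-\lambda}.
\end{equation}
By the definition of $X$, each of $|\rho_\theta-1|$, $|\tilde\rho-1|$ and $|\pa_\theta\rho_\theta|$ is at most $2(M+r)T\le\frac1{10}$. Hence $|\omega-1|\le\frac1{10}+\frac1{10}+\frac14$, and the weights $\rho_\lambda$, $\tilde\rho$, $\omega$ all lie in $[\frac12,2]$.

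\emph{Step 2: upper bounds.} Fix $z$. Constants do not change $[\,\cdot\,]$, so $[\tilde G-G]=[E]$ and $(1-\lambda)[G]=[F]$, where
\[
E(y,\sigma)=\tilde G(y,\sigma)-G(y,\sigma)+\bar\alpha n,\qquad F(y,\sigma)=(1-\lambda)\big(G(y,\sigma)-U(z)\big).
\]
By \eqref{e:H} and the monotonicity of $U$, both functions are non-negative for $y\ge z$, and
\begin{equation}\label{e:EF}
E(z,\sigma)\le\bar\alpha\big(\Delta(z,\sigma)^++n\big),\qquad F(z,\sigma)\le\bar\alpha(1-\lambda)\,b_g(z,\lambda\sigma)^+ .
\end{equation}
Consequently
\[
Q(\tau)=\int(E+F)(y,\sigma)\md\mu_{z,\tau}
\]
is non-negative and non-decreasing in $\tau$. It is finite by Assumption \ref{a:f}. Dropping the subtracted terms $E(z,\sigma)$ and $F(z,\sigma)$ in \eqref{e:Delta} and \eqref{e:b} shows that $\Delta(z,\tau)\le2Q(\tau)$ and $(1-\lambda)b_g(z,\lambda\tau)\le2Q(\tau)$. Used at time $\sigma$ in \eqref{e:EF}, these bounds and the monotonicity of $Q$ give
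\[
(E+F)(z,\sigma)\le\bar\alpha\big(4Q(\tau)+n\big)\qquad\text{for }\sigma\le\tau .
\]

\emph{Step 3: the lower bound.} We return to \eqref{e:Delta} and now keep the subtracted terms. Since $MT\le\frac1{20}$,
\[
\Delta(z,\tau)\ \ge\ \tfrac12Q(\tau)-2\int(E+F)(z,\sigma)\md\mu_{z,\tau}\ \ge\ \tfrac12Q(\tau)-2MT\big(4Q(\tau)+n\big)\ \ge\ -\frac n{10}.
\]
This holds for a.e.\ $(z,\tau)$. Hence $n\le n/10$, that is, $n=0$.
\end{proof}

\paragraph{Stability of the optimal rate:}
The rate $\alpha(S)$ that \eqref{bmfgS} assigns to the pair $(gf_I,V_g)$ is
\[
a_g(z,t)=A\big(z,b_g(z,T-t)\big).
\]

\begin{cor}\label{c:rate}
For all $g,\tilde g\in X$ and a.e.\ $z>0$,
\[
\int_0^T|a_g-a_{\tilde g}|(z,t)\md t\le4\bar\alpha T\,\|g-\tilde g\| .
\]
\end{cor}

\begin{proof}
We may assume $g\ne\tilde g$. By \eqref{e:g} we have $\|g-\tilde g\|\le\frac15$, so $\lambda=1-4\|g-\tilde g\|$ lies in $(0,1)$. Let $m(\tau)$ be the larger and $\ell(\tau)$ the smaller of $a_g(z,T-\tau)$ and $a_{\tilde g}(z,T-\tau)$. Lemma \ref{l:comp} applies with this $\lambda$ to each of the pairs $(g,g)$, $(g,\tilde g)$, $(\tilde g,g)$ and $(\tilde g,\tilde g)$. As $A(z,\cdot)$ is non-decreasing, it gives $m(\lambda\tau)\le\ell(\tau)$. Since $0\le m\le\bar\alpha$, we conclude that
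\[
\int_0^T(m-\ell)\md\tau\le\int_0^Tm\md\tau-\frac1\lambda\int_0^{\lambda T}m\md\tau\le\int_{\lambda T}^Tm\md\tau\le\bar\alpha T(1-\lambda).\qedhere
\]
\end{proof}

\subsection{The coupled system}\label{s:coupled}

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:k}--\ref{a:f} hold, let $r\ge0$, and let $T>0$ satisfy $(\bar\alpha\bar k+r)T\le\frac1{20}$. Then system \eqref{bmfg} has a unique solution $(f,V)\in C\big((0,T);\Lone\times\Linf\big)$. Both components are non-negative and extend continuously to $[0,T]$.
\end{theorem}

\begin{proof}
Define $\Phi(g)=\Psi(g,a_g)$. By Lemma \ref{l:boltzmann}(i) and Corollary \ref{c:rate}, $\Phi$ maps $X$ into itself and
\[
\|\Phi(g)-\Phi(\tilde g)\|\le(3+8)MT\,\|g-\tilde g\|\le\tfrac{11}{20}\|g-\tilde g\|.
\]
So $\Phi$ has exactly one fixed point $g_*\in X$. By Lemmas \ref{l:boltzmann}(ii) and \ref{l:hjb}, the pair $(g_*f_I,V_{g_*})$ solves \eqref{bmfg} and has the stated properties.

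Now let $(f,V)$ be any solution and put $a=\alpha(S)$. Lemma \ref{l:boltzmann}(ii) gives $f=gf_I$ with $g=\Psi(g,a)\in X$. Lemma \ref{l:hjb} then gives $V=V_g$, and hence $a=a_g$. Thus $g=\Phi(g)$, and so $g=g_*$.
\end{proof}

\begin{rem}\label{r:lip}
A Lipschitz bound for $A(z,\cdot)$ that is uniform in $z$ could not replace Corollary \ref{c:rate}, because it fails in the standard example. For $U(p)=p$ and $\alpha(s)=s^q$ with $0<q<1$ one finds
\[
A(z,\beta)=\min\Big\{1,\ \big(q\beta^+/z\big)^{q/(1-q)}\Big\}.
\]
If $q<\frac12$, this function is not Lipschitz at $\beta=0$, which is the value of the benefit at $t=T$. If $q\ge\frac12$, its Lipschitz constant is proportional to $1/z$. In \cite[Theorem 3.12]{BLW} these two points are addressed by an extra condition on $\alpha$ and by a separate argument for small $z$. The proof of \cite[Theorem 15]{BKW} uses constants independent of $z$. Theorem \ref{t:main} covers every $q\in(0,1)$ and needs no such constants.
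\end{rem}

\end{document}
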